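# Prediction-Free Dispatch of Hybrid Energy Storage with Conversion Losses: Tight Competitive Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much of the perfect-foresight value of hybrid energy storage can be guaranteed without predictions. An islanded microgrid has $d$ initially full stores, which recharge from surplus renewable power or from one another. Marginal efficiencies may fall with power, subject to a round-trip floor $\eta$. Served load is worth between $1$ and $\theta$ per unit. The weather is arbitrary, and each period is observed just before it is dispatched.

For every fixed $\eta<1$, over fleets in which each store has equal charging and discharging ratings, the optimal worst-case competitive ratio is $\Theta(d+\ln\theta)$. The policy that attains it solves one linear program per period and satisfies every constraint of the model. Its guarantee does not depend on the horizon, capacities, ratings or durations. We prove the lower bound $1+\ln\theta+d\ln(1/\eta)$, which holds even when the input distribution is known. For every fixed $d$, including the hydrogen-battery case, the optimal ratio is $\Theta(1+\ln(\theta/\eta))$ with arbitrary ratings. The constants in the upper bounds are large and are not optimized.

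## 1. Introduction

### 1.1 Background and motivation

A battery responds to short imbalances, while hydrogen carries energy between seasons. An operator who owns both must decide how much energy to keep and where to keep it. Hydrogen cannot cover a short peak that exceeds the fuel-cell rating. Moving energy into the battery beforehand removes this obstacle, but it causes a conversion loss and takes up room that the next surplus might need.

Qi, Huang, Fan and Xu [1] study these decisions with power-dependent efficiency and without forecasts. They evaluate their controller against the perfect-foresight dispatch on measured data. Their work raises a basic question: what fraction of the perfect-foresight value can any prediction-free controller guarantee, and how does it depend on the conversion losses and the number of stores?

### 1.2 Literature review

The framework of [1] tracks a state-of-charge (SoC) reference learned from hindsight solutions, using online convex optimization. Its regret bound depends on the path length of the optimal decisions, and it is at least linear in the horizon when that length is. Constraint violations are left to future work. The sequel [2] adds a convex conversion model and accounts for reference error, but retains the path-length dependence.

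A second line of work schedules heterogeneous stores to minimize unserved energy. Discharging the stores of longest residual duration first is optimal during a shortfall without cross-charging, and under some further conditions [3, 4]. Zachary [5] notes that using the most efficient store first is optimal without output rate limits. For general fleets he develops a linear program based on approximate marginal values and tests it numerically. The price of causality [6] measures the extra resources needed to follow a set of signals in real time. Recent realizability guarantees for battery fleets assume a common duration and common efficiencies [7].

Competitive analysis of stored goods goes back to one-way trading [8]. A single inventory with linear revenues has optimal ratio $1+\ln\theta$ [9]. Extensions treat one rechargeable store [10–12], or several inventories that are neither replenished nor exchanged [13]. Recent regret results for storage use a restricted class of comparison policies [14] or stochastic prices [15]. Table 1 compares the closest results.

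**Table 1.** Guarantees for storage dispatch without foresight.

| Reference | Stores | Lossy exchange between stores | Guarantee |
|---|---|---|---|
| [1, 2] | Battery and hydrogen | Yes | Regret depending on path length |
| [3–5] | Many | In [4, 5] | Optimality in special cases |
| [8–12] | One | No | Competitive ratio |
| [13] | Many, not replenished | No | Competitive ratio |
| This paper | Many, rechargeable | Yes | Competitive ratio, with lower bounds |

### 1.3 Research gap

(1) We know of no competitive guarantee for rechargeable stores that differ in capacity, power and efficiency and that can charge one another.

(2) Single-store guarantees do not combine directly. Energy may pass through many stores, and a constant loss of performance at each would give a ratio exponential in $d$.

(3) It is not known how much of the gap to perfect foresight is unavoidable in such a system.

### 1.4 Contributions

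The following results hold in the model of Sections 2 and 3.

**(1) Solution methodology.** We divide the stores into accounts that respond to absolute prices on a coarse grid and to relative prices on a fine grid. With equal charging and discharging ratings, the resulting policy is $O_\eta(d+\ln\theta)$-competitive (Theorem 1).

**(2) Arbitrary ratings.** A simpler design gives the ratios $O_\eta(d(d+\ln\theta))$ and $O_d(1+\ln(\theta/\eta))$ (Theorem 2).

**(3) Fundamental limit.** No policy guarantees a ratio below $1+\ln\theta+d\ln(1/\eta)$ on all fleets (Theorem 3). Thus Theorem 1 has the optimal order for fixed $\eta<1$, and Theorem 2 has the optimal order for fixed $d$.

We use three established ideas: online primal-dual accounting [16], the trading strategy behind Doob's upcrossing inequality [17], and the rising-price adversary of one-way trading [8]. The new ingredients are the hierarchy of relative-price accounts, its analysis along shortened hindsight routes, and the lower-bound fleets.

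### 1.5 Paper organization

Sections 2 and 3 give the model and the problem. Section 4 presents the policy and its guarantees. Section 5 constructs the worst cases, and Section 6 concludes. The upper bounds are proved in the appendices.

## 2. Storage model with power-dependent efficiency

Periods have unit length. Store $i\in\{1,\dots,d\}$ has capacity $E_i$, charging rating $P_i^+$ and discharging rating $P_i^-$, all positive. The fleet is *matched* if $P_i^+=P_i^-=:P_i$ for each $i$, as in [1]. Different stores may have unrelated ratings.

The marginal charging and discharging efficiencies are nonincreasing step functions $a_i:[0,P_i^+]\to(0,1]$ and $b_i:[0,P_i^-]\to(0,1]$. They have any finite number of steps and satisfy

$$a_i(y)\,b_i(y')\ge\eta\qquad\text{for all }y,y'.$$

With bus-side powers $0\le u^\pm_{i,t}\le P_i^\pm$, the SoC obeys

$$s_{i,t}-s_{i,t-1}\le\int_0^{u^+_{i,t}}a_i(y)\,dy-\int_0^{u^-_{i,t}}\frac{dy}{b_i(y)},\qquad 0\le s_{i,t}\le E_i,\qquad s_{i,0}=E_i.\tag{1}$$

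The inequality allows spillage. With one variable per efficiency step, (1) is linear. Simultaneous charging and discharging is never needed, because subtracting the smaller power from both preserves (1).

This is a convex model. It omits the minimum electrolyzer load and the rising efficiency at low load that appear in [1]. We also omit self-discharge, wear costs, diesel ramping and terminal SoC requirements.

## 3. Long-term energy management problem

### 3.1 Microgrid structure

Period $t$ brings a free surplus $R_t\ge0$ and finitely many demand blocks, with sizes $D_{l,t}$ and unit values $v_{l,t}\in[1,\theta]$. A value is a cost avoided by serving the block. In [1], for example, storage displaces either diesel fuel or load shedding, and $\theta$ is the ratio of their prices.

### 3.2 Problem formulation

The objective is to maximize the avoided cost $V=\sum_{t=1}^T\sum_l v_{l,t}x_{l,t}$ subject to (1) and

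$$\sum_l x_{l,t}+\sum_i u^+_{i,t}\le R_t+\sum_i u^-_{i,t},\qquad 0\le x_{l,t}\le D_{l,t}.\tag{2}$$

Let $V^*$ be the optimum with the whole input known in advance. A *prediction-free policy* knows the fleet and $\theta$, and dispatches period $t$ after observing periods $1,\dots,t$. It is *$\rho$-competitive* if $\mathbb E V\ge V^*/\rho$ for every horizon and input.

Write $\mathrm{CR}(d,\eta,\theta)$ for the supremum, over matched fleets, of the best achievable ratio. Define $\mathrm{CR}^{\rm any}(d,\eta,\theta)$ in the same way over all fleets.

Observing the current period is called 1-lookahead in [1], and it is necessary here. Suppose a store holds one unit and a single unit of demand occurs in a uniformly random period. A policy that commits its discharge before each observation serves at most $1/T$ in expectation.

## 4. Prediction-free dispatch framework

### 4.1 Motivations

**(1) Price range.** Energy may pass through order $d$ stores before delivery. Its marginal value can therefore span a logarithmic range of order $d+\ln\theta$.

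**(2) Price resolution.** Errors accumulate along a route, so a single transfer needs relative price accuracy of order $1/d$. Reserving capacity at this resolution over the whole range costs a factor $d(d+\ln\theta)$.

**(3) Relative prices.** Whenever energy changes stores, all sufficiently powerful stores either have comparable prices or earn a substantial margin. We can therefore use the fine grid only for price ratios in a bounded range. This turns the product above into a sum.

Throughout, $C$ denotes a constant that depends only on $\eta$ and may change from line to line.

### 4.2 Offline stage: classes and accounts

This stage uses only the equipment data and $\theta$.

**(1) Storage classes.** List the stores by decreasing discharging rating, and let $F_j$ be the total capacity of $j$ and its predecessors. Define $H_j$ in the same way from the list by increasing capacity. Break ties arbitrarily.

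Put $\beta=\eta/4$. Round each $\min(F_j,H_j)$ down to an integer power of $1/\beta$, and call the distinct results $G_1<\dots<G_m$. Store $j$ has *class* $c$ if its result is $G_c$. Let $\nu_c$ be the number of stores in classes $c$ and $c-1$. Then $\nu_c\le d$ and $\sum_c\nu_c\le2d$.

Each class has an *index portfolio* $\pi_c$. It is the probability vector in which $\pi_c(k)$ is the fraction of $(G_c/2,G_c]$ covered by $(F_k-E_k,F_k]$.

**Lemma 1.**

(a) *$G_{c-1}\le\beta G_c$, and the classes up to $c$ have total capacity less than $2G_c/\beta$.*

(b) *If $j$ has class $c$, then $G_c\le2\nu_cE_j$.*

(c) *$\sum_cG_c\pi_c(k)\le2E_k$. If $\pi_c(k)>0$ and $j$ has class at least $c$, then $P_k^-\ge P_j^-$.*

The proof is in Appendix A.

**(2) Accounts.** An account has a size $\sigma$, a strike $r$, a step $\varepsilon\le1/100$ and a position $z_t\in[0,\sigma]$, with $z_0=\sigma$. Let $A,B$ be probability vectors on the stores. Let $\lambda_t\in\mathbb R^d_+$ be the store prices computed online, and put $\Theta=4\theta/\eta$.

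- A *cash account* on $A$ holds the energy vector $z_tA$. Its fee rate is $f_t=\varepsilon r$.
- A *swap account* on $(A,B)$ holds $z_tA+r(\sigma-z_t)B$. Its fee rate is $f_t=\varepsilon r\min(B\cdot\lambda_{t-1},\Theta)$.

Fees are internal bookkeeping and are not physical costs. A *ladder* with step $\varepsilon$ on a given range has one account for each strike in $e^{\varepsilon\mathbb Z}$ within that range.

For each class $c$, open the ladders of Table 2, all with account size $\sigma_c=G_c/K$. Here $\mathbf 1_j$ is the unit vector of store $j$.

**Table 2.** Ladders of class $c$.

| Ladder | Type | Step | Range |
|---|---|---|---|
| L1 | Cash on $\pi_c$ | $1/100$ | $[\eta^{2d+2}/16,\ \Theta]$ |
| L2 | Swap $(\mathbf 1_j,\pi_c)$, for each $j$ of class $c$ | $\varepsilon_c=\nu_c/(1000d)$ | $[\eta^2/12,\ 12/\eta^2]$ |
| L3 | Swap $(\pi_{c+1},\pi_c)$, if $c<m$ | $1/(1000d)$ | $[\eta^2/12,\ 12/\eta^2]$ |

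The three kinds of ladder have at most $C(d+\ln\theta)$, $Cd/\nu_c$ and $Cd$ accounts, respectively. Each class has at most $\nu_c$ ladders of kind L2. By Lemma 1, whatever the positions, the holdings in a store $k$ of class $c'$ total at most

$$\frac CK\Big[(d+\ln\theta)\sum_cG_c\pi_c(k)+\frac{d\,G_{c'}}{\nu_{c'}}\Big]\le\frac{C(d+\ln\theta)}K\,E_k .$$

We choose $K=C(d+\ln\theta)$ large enough that the holdings always fit in the stores.

### 4.3 Online stage: dispatch

Let $\Delta z=z_t-z_{t-1}$, and let $\Delta h_i$ be the resulting change in the total holdings in store $i$. The period-$t$ problem is

$$\begin{aligned}\max\quad&\sum_l v_{l,t}x_{l,t}+\sum_{\text{cash accounts}}r\,\Delta z-\sum_{\text{all accounts}}f_t|\Delta z|\\ \text{s.t.}\quad&(2),\qquad 0\le u^\pm_{i,t}\le P_i^\pm,\qquad 0\le z_t\le\sigma,\\ &\Delta h_i\le\int_0^{u^+_{i,t}}a_i(y)\,dy-\int_0^{u^-_{i,t}}\frac{dy}{b_i(y)}\quad\text{for all }i.\end{aligned}\tag{3}$$

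The fee rates depend only on past prices, so (3) is a linear program. It is bounded, and doing nothing is feasible.

> **Algorithm 1: Prediction-free dispatch**
>
> **Stage 1.** Compute the classes and open the ladders. Set $\mu_0=0$ and $\lambda_0=0$.
>
> **Stage 2.** For $t=1,2,\dots$:
> 1. Observe the surplus and the demand blocks, and solve (3).
> 2. Apply its dispatch, setting each SoC equal to the total holdings in that store.
> 3. From any optimal dual solution, record the multiplier $\mu_t\ge0$ of the power balance and the multipliers $\lambda_{i,t}\ge0$ of the last line of (3).

The holdings fit in the stores and are initially covered, so the dispatch satisfies (1) and (2).

### 4.4 Performance

**Theorem 1.** *For every matched fleet, every horizon and every input, Algorithm 1 satisfies*

$$V^*\le C\,(d+\ln\theta)\,V,$$

*where $C$ depends only on $\eta$.*

**Theorem 2.** *For arbitrary ratings, there are deterministic policies using only cash accounts which show that*

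$$\mathrm{CR}^{\rm any}(d,\eta,\theta)\le\min\Big\{C\,d\,(d+\ln\theta),\ \ C_0\,d\,4^d\big(1+\ln(\theta/\eta)\big)\Big\},$$

*where $C$ depends only on $\eta$ and $C_0$ is absolute.*

The proofs are in Appendices A–D. Duality shows that $V$ covers the margins earned by supply, demand and converters, together with all the fees. We then follow each unit of energy in the hindsight solution and charge its value to these quantities.

**Remark 1 (Use with reference tracking).** Feasible dispatches form a convex set. Mix any feasible controller, with weight $1-\alpha$, and Algorithm 1, with weight $\alpha$. The mixture retains at least a fraction $1-\alpha$ of that controller's value. On a matched fleet it is $C(d+\ln\theta)/\alpha$-competitive, however poor the controller's reference is.

**Remark 2 (Initial SoC).** If the stores are not full, run the policy as if they were. Track the missing energy by proportional mixing at each store and at the bus, and cancel its flows. The remaining flows are feasible, and at most $\theta\sum_iE_i$ of value is lost, independently of $T$.

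**Remark 3 (Nearly matched ratings).** Suppose the two ratings of each store differ by a factor of at most $\kappa$, and lower the larger to the smaller. Mixing the hindsight dispatch, with weight $1/\kappa$, and the idle dispatch shows that $V^*$ falls by a factor of at most $\kappa$. Theorem 1 then holds with $\kappa C$ in place of $C$.

## 5. Worst-case studies

**Theorem 3.** *For all $d\ge1$, $0<\eta<1$ and $\theta\ge1$,*

$$\mathrm{CR}(d,\eta,\theta)\ge1+\ln\theta+d\ln(1/\eta).$$

*Over matched fleets with constant efficiencies, the lower bound $1+\ln\theta+(d-1)(1-\eta)$ holds. Both bounds apply to randomized policies. They also bound the worst-case ratio $\mathbb EV^*/\mathbb EV$ when the policy knows the input distribution.*

The proof occupies Sections 5.1–5.3. It uses the timing of demand to force energy through a prescribed number of converters.

### 5.1 Set-up

Fix $1=e_0>\dots>e_p=\eta$. Let $M$ be a large integer and put $E_i=(M/\eta)^i$. All $o(\cdot)$ terms refer to $M\to\infty$.

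For $i<d$, set $a_i\equiv\eta$ and $b_i\equiv1$. For the seasonal store $d$, set $a_d\equiv1$ and $b_d=e_k$ on $(Y_{k-1},Y_k]$, where $Y_{-1}=0$ and $Y_p=P_d$. There is never any surplus.

A *season* is specified by a store $j$, an efficiency step $k$ and a value $v$ common to all its demand. Put

$$(\tilde P_i,\tilde e_i)=\begin{cases}(P_i,1),&i<d,\\(Y_k,e_k),&i=d,\end{cases}\qquad N_i=\lfloor\tilde e_iM\rfloor,\qquad L_i=\frac{E_i}{M\tilde P_i}.$$

Pattern $Q_j$ is a demand of $\tilde P_j$ lasting $N_jL_j$ periods. For $i>j$, pattern $Q_i$ consists of $N_i$ repetitions of an idle block of $L_i$ periods followed by $Q_{i-1}$. The season is $Q_d$.

Choose the decreasing numbers $P_1,\dots,P_{d-1},Y_p,\dots,Y_0$ in this order. Make each small enough that, in every season, all $L_i$ are integers and

$$|Q_i|\sum_{l>i}P_l\le E_i/M\quad(j\le i<d),\qquad Y_{k-1}\le Y_k/M.\tag{4}$$

This is possible because the length $|Q_i|$ depends only on the ratings of stores up to $i$.

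### 5.2 The yield of a season

Define the *yield* $\xi=v\,e_k\,\eta^{d-j}$.

**Achievability.** If store $i$ is full when $Q_i$ begins, all demand in $Q_i$ can be served. This is immediate for $i=j$. For $i>j$, discharging at $\tilde P_i$ during an idle block puts $\eta E_i/M=E_{i-1}$ into store $i-1$, and induction applies. The $N_i$ blocks consume at most $N_iE_i/(M\tilde e_i)\le E_i$. A full seasonal store therefore earns $(1-o(1))\xi E_d$ in the season.

**Converse.** We claim that every dispatch, from every state, satisfies

$$\text{energy served in }Q_i\ \le\ \tilde e_i\,\eta^{i-j}\cdot(\text{fall of }s_i\text{ over }Q_i)+o(E_i).\tag{5}$$

Falls and rises are signed quantities. By (1), the net output of a store other than $d$ is at most its fall, and its rise is at most $\eta$ times its net input. In each period, the net output of store $d$ is at most $e_k$ times its fall plus $Y_{k-1}$. Over $N_dL_d$ periods these last terms total at most $E_d/M$.

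For $i=j$, the smaller stores supply at most their capacities, which total $o(E_j)$. The larger stores supply $o(E_j)$ by (4). This proves (5).

For $i>j$, sum (5) over the copies of $Q_{i-1}$. The errors total $N_i\,o(E_{i-1})=o(E_i)$. The total fall of $s_{i-1}$ over the copies is at most $E_{i-1}$ plus its total rise over the idle blocks. That rise is at most $\eta$ times the net output of the other stores in those blocks, which has three parts:

- Stores below $i-1$ supply $o(E_{i-1})$ per block, hence $o(E_i)$ in all.
- Stores above $i$ supply $o(E_i)$, by (4).
- Store $i$ supplies at most $\tilde e_i$ times its fall over the idle blocks, plus $o(E_i)$.

By (4), $s_i$ rises by at most $o(E_i)$ in total during the copies of $Q_{i-1}$. Its fall over the idle blocks is thus at most its fall over $Q_i$ plus $o(E_i)$. This proves (5).

The smaller stores hold only $o(E_d)$. Hence a season earns at most $\xi Z+o(E_d)$, where $Z\ge0$ is the fall in the total energy of the fleet.

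### 5.3 The input distribution

Concatenate seasons with yields $\xi_1<\dots<\xi_n$. After a random season, replace all remaining periods by idle ones, so that season $l$ occurs with probability $\xi_1/\xi_l$.

Fix a deterministic policy, and let $Z_l$ be the energy it uses up in season $l$ of the complete input. By causality it uses the same amount whenever that season occurs. Since $\sum_lZ_l\le(1+o(1))E_d$,

$$\mathbb EV\le\sum_l\frac{\xi_1}{\xi_l}\,\xi_lZ_l+o(E_d)\le(1+o(1))\,\xi_1E_d .$$

Averaging extends this bound to randomized policies. The hindsight dispatch can save the seasonal store for the last season that occurs, so

$$\mathbb EV^*\ge(1-o(1))\,\xi_1E_d\Big[1+\sum_{l<n}\Big(1-\frac{\xi_l}{\xi_{l+1}}\Big)\Big].$$

Let $M\to\infty$. By refining the steps $e_k$ and the values $v$, we can make the yields an arbitrarily fine grid from $\eta^d$ to $\theta$. The bracket then tends to $1+\ln(\theta/\eta^d)$.

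For constant efficiencies, use only the step $e_0=1$. Take the yields $\eta^{d-1},\dots,\eta,1$, followed by a fine grid up to $\theta$. The bracket tends to $1+(d-1)(1-\eta)+\ln\theta$. ∎

Theorems 1–3 together give the main conclusion.

**Corollary.** *For fixed $\eta<1$, $\mathrm{CR}(d,\eta,\theta)=\Theta(d+\ln\theta)$, and the same order holds if only constant efficiencies are allowed. For fixed $d$, both $\mathrm{CR}$ and $\mathrm{CR}^{\rm any}$ are $\Theta(1+\ln(\theta/\eta))$, uniformly over $0<\eta<1$ and $\theta\ge1$.*

## 6. Conclusion

For initially full stores in the convex model studied here, we have shown the following.

(1) With matched ratings and a fixed efficiency floor below one, the worst-case cost of lacking predictions grows linearly in the number of stores and logarithmically in the price range. The two effects add.

(2) A hydrogen-battery pair has a guarantee that is independent of how far apart the two storage durations are.

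(3) Historical data cannot improve these worst-case orders without assumptions on the weather, because the lower bound holds for a known distribution.

We have not determined the sharp constants, the joint dependence on $d$ and $\eta$, or the exact order in $d$ for arbitrary ratings. Minimum electrolyzer loads and charging from diesel are also outside our model.

## Appendix A. Classes and accounts

**Proof of Lemma 1.** (a) The $G_c$ are distinct powers of $1/\beta$. A store of class at most $c$ has $F_j<G_c/\beta$ or $H_j<G_c/\beta$. Each condition defines a prefix of one list, with total capacity less than $G_c/\beta$.

(b) Let $k$ be the first store in the capacity list with $H_k\ge G_c$. Since $H_j\ge G_c$, store $k$ and its predecessors each have capacity at most $E_j$. The predecessors have class below $c$. Those of class at most $c-2$ have total capacity at most $2\beta G_c\le G_c/2$, by (a). The others, together with $k$, number at most $\nu_c$ and have total capacity at least $G_c/2$.

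(c) The intervals $(G_c/2,G_c]$ are disjoint, which gives the first claim. If $\pi_c(k)>0$, then $F_k-E_k<G_c\le F_j$, so $k$ does not come after $j$ in the rating list. ∎

The next two lemmas hold for any collection of accounts that fits in the stores. Define

$$\varphi_{i,t}(y)=\mathbb 1_{\{y\le P_i^+\}}\big(a_i(y)\lambda_{i,t}-\mu_t\big)^++\mathbb 1_{\{y\le P_i^-\}}\Big(\mu_t-\frac{\lambda_{i,t}}{b_i(y)}\Big)^+,\qquad \mathrm{rent}_{i,t}=\int_0^\infty\varphi_{i,t}(y)\,dy,$$

$$\mathrm{Env}=\sum_t\Big[\mu_tR_t+\sum_lD_{l,t}(v_{l,t}-\mu_t)^+\Big],\qquad \mathrm{Rent}=\sum_{i,t}\mathrm{rent}_{i,t}.$$

Let $\mathrm{Fee}$ be the sum of $f_t|\Delta z|$ over all accounts and periods. The *gap* of an account is $\gamma_t=A\cdot\lambda_t-r$ for cash, and $\gamma_t=A\cdot\lambda_t-rB\cdot\lambda_t$ for a swap.

**Lemma 2.** *For $t\ge1$, $z_t=0$ if $\gamma_t>f_t$, and $z_t=\sigma$ if $\gamma_t<-f_t$. For cash accounts this also holds at $t=0$. Moreover,*

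$$V\ge\mathrm{Env}+\mathrm{Rent}+\mathrm{Fee}.$$

*Proof.* An optimal solution of (3) maximizes the Lagrangian separately in each demand block, converter and account. In particular, $z_t$ maximizes $-\gamma_t\Delta z-f_t|\Delta z|$. This gives the threshold rule and the inequality $-\gamma_t\Delta z\ge f_t|\Delta z|$. At time $0$ a cash account is full and has gap $-r$, in agreement with the rule.

Write $\mathrm{Env}_t$ for the $t$-th term of $\mathrm{Env}$. Complementary slackness gives

$$\sum_lv_{l,t}x_{l,t}=\mathrm{Env}_t+\sum_i\mathrm{rent}_{i,t}-\lambda_t\cdot\Delta h,\qquad \lambda_t\cdot\Delta h=\sum_{\rm all}\gamma_t\Delta z+\sum_{\rm cash}r\,\Delta z.$$

Now sum over $t$. Each cash account starts full, so $\sum_t\Delta z\le0$. ∎

The *quote* of a ladder is $A\cdot\lambda_t$ for cash, and $A\cdot\lambda_t/B\cdot\lambda_t$ for a swap. Fees *on* $[t,t']$ are those paid in periods $t+1,\dots,t'$.

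**Lemma 3.** *Suppose $[p^-,p^+]$ lies within the range of a ladder and between its quotes at times $t<t'$, in either order. For a cash ladder, put $\omega=1$. For a swap ladder, assume $t\ge1$ and*

$$0<\min(B\cdot\lambda_{\tau-1},\Theta)\le2B\cdot\lambda_\tau\qquad(\tau=t,t'),$$

*and put $\omega=\min_{t\le\tau<t'}\min(B\cdot\lambda_\tau,\Theta)$. Then the fees of the ladder on $[t,t']$ are at least*

$$\sigma\,\omega\,p^-\big(\ln(p^+/p^-)-7\varepsilon\big).$$

*Proof.* At least $\ln(p^+/p^-)/\varepsilon-7$ strikes lie in $(p^-e^{3\varepsilon},p^+e^{-3\varepsilon})$. Each satisfies $p^-<r(1-2\varepsilon)$ and $p^+>r(1+2\varepsilon)$. By Lemma 2, its account has position $\sigma$ at one of the two times and $0$ at the other. It therefore pays at least $\sigma\varepsilon p^-\omega$. ∎

## Appendix B. Routes of the hindsight solution

### B.1 Particles

Take a hindsight optimum in which no store charges and discharges in the same period. It is a flow with losses in a time-expanded network, with one arc for each efficiency step, and its support is acyclic. Decompose it into paths and discard those that do not end at a demand.

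Represent each path by an interval of *particles* whose length is the energy that the path delivers. An integral without limits is taken over all particles. Thus $V^*=\int v$, where $v$ is the value at delivery.

A particle starts in a surplus or in the initial content of a store. It then makes a sequence of *visits* to stores. Its *mass* at a point of its path is the energy there per unit delivered. Mass never increases along the path and ends at $1$.

In each period, give the paths that use an efficiency step disjoint subintervals of that step, with lengths equal to their bus-side flows. Map the particles linearly onto these subintervals. Every passage through a converter then has a *depth* $y$, and its efficiency is $a_i(y)$ or $b_i(y)$. For the passages through one store in one period, and any measurable $\psi\ge0$,

$$\int(\text{bus-side mass})\,\psi(y)\le\int_0^\infty\psi(y)\,dy.\tag{6}$$

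### B.2 Shortened routes

Keep a visit if its class exceeds those of all earlier visits, or those of all later visits. Call the kept visits *legs*, with stores $j_1,\dots,j_h$ and classes $c_1,\dots,c_h$. The classes strictly increase, possibly repeat their maximum once, and then strictly decrease. Hence $h\le2d$. A dropped visit has class no greater than that of either neighboring leg.

Define *transfers* $0,\dots,h$, with times $\tau_n$ and depths $y_n$, as follows.

- Transfer $0$ is the first entry and transfer $h$ is the last exit.
- For $0<n<h$, compare the exit from kept visit $n$ with the entry to kept visit $n+1$. Transfer $n$ takes the time and depth of whichever has the smaller depth.

Leg $n$ now occupies $[\tau_{n-1},\tau_n]$, which has length at least one. Define weights backward by

$$g_h=1,\qquad q_n=\frac{g_n}{b_{j_n}(y_n)},\qquad g_{n-1}=\frac{q_n}{a_{j_n}(y_{n-1})}.\tag{7}$$

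For a particle from the initial content, put $\tau_0=0$, $y_0=0$ and $g_0=q_1$. All prices and rents vanish at time $0$. In every case,

$$1\le g_n\le q_n\le g_{n-1}\le g_n/\eta,\qquad g_0\le\eta^{-h}.\tag{8}$$

Smaller depths have at least the same efficiency. Backward induction therefore shows that $g_n$ is at most the true bus-side mass at the entry to kept visit $n+1$, or at delivery if $n=h$. It follows that $g_n$ is at most the true mass at every earlier point.

The *span* $J_n$ is the time interval covered by the maximal run of consecutive legs that contains leg $n$ and has all classes at most $c_n$. Let $J_n^+$ be $J_n$ extended one period to the left, but not below $0$.

**Lemma 4.** *For every class $c$ and measurable $\psi\ge0$,*

$$\int\sum_{n:\,\tau_n=t}g_n\psi(y_n)\le d\int_0^\infty\psi(y)\,dy\qquad(t\ge1),\tag{9}$$

$$\int\sum_{n:\ c_n\le c,\ [t,t+1]\subseteq J_n^+}g_n\le C\,G_c\qquad(t\ge0).\tag{10}$$

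*Proof.* Each transfer is attached to its own true passage, with the same time and depth and with bus-side mass at least $g_n$. Summing (6) over the $d$ stores gives (9).

We first prove (10) with $J_n$ in place of $J_n^+$. Let $n'$ be the leg containing $[t,t+1]$, and let $c'$ be its class. At the end of period $t$, the particle is really in a store of class at most $c'$, with mass at least $g_{n'}$. By Lemma 1(a), the integral of $g_{n'}$ over particles with a given $c'\le c$ is at most $2\beta^{c-c'-1}G_c$.

Every leg $n$ in the sum has $c'\le c_n\le c$ and $|n-n'|\le c-c'+1$. There are at most $2(c-c'+1)$ such legs, and (8) gives $g_n\le\eta^{-(c-c'+1)}g_{n'}$. Putting $l=c-c'$, we bound the integral by

$$\sum_{l\ge0}4(l+1)\,\eta^{-l-1}\beta^{l-1}G_c\le C\,G_c,$$

since $\beta/\eta=1/4$. Finally, if $[t,t+1]\subseteq J_n^+$, then $[t,t+1]$ or $[t+1,t+2]$ lies in $J_n$. Passing to $J_n^+$ thus at most doubles the bound. ∎

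### B.3 Charges to supply, demand and converters

Put $w_n=g_n\mu_{\tau_n}$, which is the worth of the particle at transfer $n$ at the online bus price. Define

$$X_1=w_0+(v-w_h)^++\sum_{n=0}^hg_n\sum_i\varphi_{i,\tau_n}(y_n).$$

For a particle with no visits, put $X_1=\mu+(v-\mu)^+$, where $\mu$ is the bus price in its period. Then $X_1\ge v$ for such a particle.

Since $g_0$ is at most the true initial mass of a particle from a surplus, (9) gives

$$\int X_1\le\mathrm{Env}+d\cdot\mathrm{Rent}.\tag{11}$$

By (7), the gains at entry and exit,

$$\alpha_n=\big(q_n\lambda_{j_n,\tau_{n-1}}-w_{n-1}\big)^+,\qquad\alpha_n'=\big(w_n-q_n\lambda_{j_n,\tau_n}\big)^+,$$

satisfy

$$w_0+(v-w_h)^++\sum_{n=1}^h(\alpha_n+\alpha'_n)\le X_1.\tag{12}$$

Nothing in this appendix requires matched ratings.

## Appendix C. Proof of Theorem 1

Let $\mathrm{Fee}_c(J)$ be the fees of all class-$c$ ladders on the interval $J$. Give each particle two further charges:

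$$X_2=\sum_{n=0}^hg_n\sum_{i:\,P_i\ge y_n}\frac{\mathrm{rent}_{i,\tau_n}}{P_i},\qquad X_3=\sum_{n=1}^hg_n\sum_{c\ge c_n}\frac{\mathrm{Fee}_c(J_n^+)}{\sigma_c}.$$

Both are taken to be zero for a particle with no visits. Lemma 4 gives $\int X_2\le d\cdot\mathrm{Rent}$ and $\int X_3\le CK\cdot\mathrm{Fee}$. With $X=X_1+X_2+X_3$, inequality (11) and Lemma 2 yield

$$\int X\le C(d+\ln\theta)\,V.$$

It therefore suffices to show that every particle has $X\ge\delta v$, where $\delta=10^{-4}\eta^4$.

Suppose instead that a particle has $X<\delta v$. Then $h\ge1$, $w_0<\delta v$ and $w_h>(1-\delta)v$. Let $k\in\{1,\dots,h\}$ be the largest index with $w_{k-1}<v/4$. Thus $w_n\ge v/4$ for all $n\ge k$. Write

$$I_c(t)=\pi_c\cdot\lambda_t,\qquad\bar I_c(t)=\min(I_c(t),\Theta).$$

**Step 1: Prices are comparable at transfers.** Since $a_i,b_i\ge\eta$ and the ratings are matched,

$$\mathrm{rent}_{i,t}/P_i\ge(\eta\lambda_{i,t}-\mu_t)^++(\mu_t-\lambda_{i,t}/\eta)^+.$$

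Let $n\ge k$, $t=\tau_n$ and $P_i\ge y_n$. The bound on $X_2$ makes the left side less than $\delta v/g_n\le4\delta\mu_t$. Hence

$$\eta\mu_{\tau_n}/2\le\lambda_{i,\tau_n}\le2\mu_{\tau_n}/\eta.\tag{13}$$

The depth $y_n$ is at most the rating of each store adjacent to transfer $n$, so (13) holds for those stores. By Lemma 1(c), it also holds with $I_c(\tau_n)$ in place of $\lambda_{i,\tau_n}$, for every $c$ up to the largest class adjacent to that transfer.

**Step 2: Index prices are nearly constant.** Let $n\ge k$ and $c\ge c_n$. Call $\tau=\tau_{n'}$ an *anchor* for $(n,c)$ if $n'\in\{n-1,n\}$, $n'\ge k$, and $I_c(\tau)$ satisfies (13). By (8) and $w_{n'}\ge v/4$, an anchor has $\bar I_c(\tau)\ge\eta^2v/(8g_n)$. We claim that

$$\big|\ln\bar I_c(t)-\ln\bar I_c(\tau)\big|\le0.1\qquad\text{for all periods }t\in J_n^+.\tag{14}$$

If this fails, an interval of logarithmic length $0.1$ with endpoint $\bar I_c(\tau)$ lies between $I_c(t)$ and $I_c(\tau)$. Its upper end is at most $\Theta$. Its lower end is at least $\eta^2v/(16g_n)\ge\eta^{2d+2}/16$. Applying Lemma 3 to ladder L1 gives $X_3\ge0.03\,\eta^2v/16>\delta v$, a contradiction.

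In particular, $\bar I_c\ge\eta^2v/(16g_n)$ throughout $J_n^+$, and so $0\notin J_n^+$.

**Step 3: Relative prices change little in total.** Let $n^*$ be the first leg of highest class among legs $k,\dots,h$. Consider the following tests. Each consists of the quote of a swap ladder, a time interval and an attached leg.

| Indices | Quote | Interval | Attached leg |
|---|---|---|---|
| $k\le n\le h$ | $\lambda_{j_n}/I_{c_n}$ | $[\tau_{n-1},\tau_n]$ | $n$ |
| $k\le n<n^*$, $\ c_n\le c<c_{n+1}$ | $I_{c+1}/I_c$ | $[\tau_{k-1},\tau_n]$ | $n$ |
| $n^*\le n<h$, $\ c_{n+1}\le c<c_n$ | $I_{c+1}/I_c$ | $[\tau_n,\tau_h]$ | $n+1$ |

Each interval lies in the span of its attached leg, and the class of the ladder is at least the class of that leg. No pair of a leg and a ladder occurs twice.

In each test, the numerator and denominator both satisfy (13) at the endpoint $\tau_n$. The quote there lies in $[\eta^2/4,4/\eta^2]$. Moreover, $\tau_n$ is an anchor for the attached leg and the class of the denominator. By (14), the swap hypotheses of Lemma 3 hold with $\omega\ge\eta^2v/(16g)$, where $g$ is the weight of the attached leg in $X_3$.

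Let $\Delta\in[0,\infty]$ be the absolute change of the logarithm of the quote between the two endpoints. Between the two quotes, take the interval of logarithmic length $\min(\Delta,1)$ adjacent to the quote at $\tau_n$. It lies in $[\eta^2/12,12/\eta^2]$. Applying Lemma 3 and summing over the tests gives

$$\delta v>X_3\ge\frac{\eta^4v}{192}\sum_{\rm tests}\big(\min(\Delta,1)-7\varepsilon\big).$$

Each class occurs at most twice in the first row of the table, and at most once in each other row. The steps $\varepsilon$ therefore sum to at most $2\sum_c\varepsilon_c+2/1000\le0.006$. Thus $\sum\min(\Delta,1)\le0.042+0.0192$, and hence

$$\sum_{\rm tests}\Delta\le0.1.\tag{15}$$

In particular, all prices whose logarithms appear below are positive.

**Step 4: The gains along the route telescope.** Put $\Gamma_n=\ln(\lambda_{j_n,\tau_n}/\lambda_{j_n,\tau_{n-1}})$, $c^*=c_{n^*}$ and $I_*=I_{c^*}$. At the endpoints of leg $n$, write

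$$\ln\lambda_{j_n}=\ln I_*+\ln\frac{\lambda_{j_n}}{I_{c_n}}-\sum_{c=c_n}^{c^*-1}\ln\frac{I_{c+1}}{I_c}.$$

Fix $c<c^*$. The legs of class at most $c$ among $k,\dots,n^*$ form an initial run, and those after $n^*$ form a final run. When nonempty, these runs cover exactly the intervals in the second and third rows of the table. The increments of $\ln(I_{c+1}/I_c)$ telescope over each run. By (15),

$$\sum_{n=k}^{n'}\Gamma_n\le\ln\frac{I_*(\tau_{n'})}{I_*(\tau_{k-1})}+0.1\qquad\text{for }n'\in\{n^*,h\}.\tag{16}$$

For a bound in the other direction, note that every $n\ge k$ satisfies

$$q_n\lambda_{j_n,\tau_{n-1}}\le\max(w_{n-1},v/4)\,(1+4\alpha_n/v),\qquad q_n\lambda_{j_n,\tau_n}\ge w_n(1-4\alpha'_n/v).$$

The maximum equals $v/4$ for $n=k$, and $w_{n-1}$ for $n>k$. Take logarithms, sum, and use (12) to obtain

$$\sum_{n=k}^{n'}\Gamma_n\ge\ln(4w_{n'}/v)-8\delta\qquad(k\le n'\le h).\tag{17}$$

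**Step 5: The contradiction.** The time $\tau_{n^*}$ is an anchor for $(n^*,c^*)$, and $J_{n^*}$ contains $[\tau_{k-1},\tau_h]$.

Suppose first that $I_*(\tau_{n^*})\le\Theta/2$. By (14), $I_*$ stays below $\Theta$ on this interval and $I_*(\tau_h)/I_*(\tau_{k-1})\le e^{0.2}$. Then (16) and (17), with $n'=h$, give $\ln(4(1-\delta))-8\delta\le0.3$. This is false.

Suppose instead that $I_*(\tau_{n^*})>\Theta/2$. Then (14) gives $I_*(\tau_{k-1})\ge e^{-0.1}\Theta/2$. Also $I_*(\tau_{n^*})\le2w_{n^*}/\eta$, by (13) and $g_{n^*}\ge1$. Since $\Theta=4\theta/\eta$, inequalities (16) and (17), with $n'=n^*$, give $\ln(4\theta/v)\le0.2+8\delta$. This is false because $v\le\theta$.

Every particle therefore has $X\ge\delta v$, and

$$V^*=\int v\le\delta^{-1}\int X\le C(d+\ln\theta)\,V.\qquad∎$$

## Appendix D. Proof of Theorem 2

### D.1 A general bound

Suppose the particles have routes with at most $\bar h$ legs and with weights (7), for which (11) holds. Suppose also that there are numbers $W_i$ and $\epsilon_i\le1/100$, depending only on the fleet and $\eta$, such that

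$$\int\sum_{n:\ j_n=i,\ \tau_{n-1}\le t<\tau_n}q_n\le W_i\quad\text{for all }i,t,\qquad\sum_n\epsilon_{j_n}\le\frac1{100}\quad\text{on every route}.\tag{18}$$

Open one cash ladder on each store $i$, with size $\sigma_i=W_i/K$, step $\epsilon_i$ and range $[\eta^{\bar h}/4,\theta]$. These ladders fit in the stores if

$$K=\max_i\frac{W_i}{E_i}\Big(1+\frac{\ln(4\theta/\eta^{\bar h})}{\epsilon_i}\Big).$$

Run Stage 2 of Algorithm 1 with these accounts. Let $\mathrm{Fee}_i$ denote the fees of the ladder on store $i$, and charge each particle

$$X=X_1+\sum_nq_n\,\mathrm{Fee}_{j_n}([\tau_{n-1},\tau_n])/\sigma_{j_n}.$$

By (11), (18) and Lemma 2, $\int X\le\max(d,K)\,V$.

We show that $X\ge v/8$. We may assume that $X_1<v/8$. Clip every term of the sequence

$$0,\ \ w_0,\ \ q_1\lambda_{j_1,\tau_0},\ \ q_1\lambda_{j_1,\tau_1},\ \ w_1,\ \ \dots,\ \ w_h,\ \ v$$

to $[v/4,v]$. The clipped sequence rises by $3v/4$ overall. By (12), its steps outside the legs contribute at most $X_1$. Its upward steps within the legs therefore total at least $5v/8$, and their logarithmic lengths total at least $5/8$.

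An upward step in leg $n$, divided by $q_n$, is a price interval within the range of the ladder on $j_n$. Its lower end is at least $v/(4q_n)$. Lemma 3 and (18) give

$$X\ge\frac v4\Big(\frac58-\frac7{100}\Big)>\frac v8 .$$

The policy is therefore $8\max(d,K)$-competitive.

### D.2 The polynomial bound

Use the routes of Appendix B, with $\bar h=2d$. For a store $i$ of class $c$, take $\epsilon_i=\varepsilon_c$ and $W_i=CG_c$. The first part of (18) follows from (10) and $q_n\le g_n/\eta$. The second holds because each class occurs at most twice on a route. Lemma 1(b) then gives $K\le C\,d\,(d+\ln\theta)$.

### D.3 The bound for fixed $d$

Shorten each true path in a different way. Take the largest store on it, according to the capacity list, and merge everything from its first entry to its last exit into one leg. Apply the same rule recursively to the parts before and after that leg. This leaves at most $\bar h=2^d-1$ legs.

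Define transfers and weights as in Appendix B. Consecutive legs now meet at a true move between stores, so the exit and the entry occur in the same period. The proofs of (9), (11) and (12) are unchanged.

By the same backward induction, $q_n$ is at most the true mass just before the last exit of leg $n$. It is therefore at most the true mass throughout that leg. During the leg, the particle is in stores no larger than $j_n$. Hence (18) holds with $W_i=dE_i$ and $\epsilon_i=2^{-d}/100$, and

$$K\le d\Big[1+100\cdot2^d\big(\ln(4\theta)+2^d\ln(1/\eta)\big)\Big].$$

Thus $8\max(d,K)\le C_0\,d\,4^d\big(1+\ln(\theta/\eta)\big)$ for an absolute constant $C_0$. ∎
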